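\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,babel,mathtools,amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{claim}{\textbf{Claim}}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\oL}{\overline{L}}
\newcommand{\fh}{{\widehat{f}}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\Ren}{\mathsf{R}}
\newcommand{\eopt}{\varepsilon_{\mathsf{opt}}}
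\newcommand{\esc}{\varepsilon_{\mathsf{score}}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\mymid}{\,|\,}

\begin{document}

\title{The ELBO Attains the Maximum Likelihood Rate, with Sharp\\
Data and Noise Requirements for Diffusion Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion models are trained by maximizing an evidence lower bound (ELBO),
which is estimated from $n$ data points and $N$ noisy copies of them. The
score-based density formula of Li and Yan justifies this objective when the
learned scores are exact. We give a sharp finite-sample justification. For any
distribution on a ball in $\R^d$ and any finite class $\F$ of networks with
clipped outputs, the statistical error of the trained sampler, in squared
Hellinger distance at noise level $\delta$, is at most of order
\[
\frac{\log|\F|}{n}+\frac{d\log(1/\delta)\log|\F|}{N}\qquad(N\le e^d).
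\]
The first term is the rate of maximum likelihood. It has no dimension factor
and requires no smoothness. The exponentiated ELBO of the trained network
estimates the density at the same rate. We prove matching lower bounds for
both terms, up to absolute constants. Hence on the order of $d\log(1/\delta)$
passes over the data suffice to reach the maximum likelihood rate, and in the
worst case no training loss with non-adaptive noise needs fewer. The $L^2$
score error can be $d$ times larger, so the rate cannot be obtained by bounding
that error. Finally, on well-specified linear classes the ELBO is
asymptotically at least as accurate as the exact likelihood, whereas
reweighting it can lose an unbounded factor.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A denoising diffusion probabilistic model (DDPM) generates data by undoing a
gradual corruption with Gaussian noise \cite{ho}. Its training loop draws a
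data point, a noise level and a noise vector, and penalizes the squared error
of a network that tries to remove the noise. With suitable weights, the
expected penalty is the negative of an evidence lower bound (ELBO) on the
log-likelihood, up to a constant. The loop consumes two resources. One is the
number $n$ of data points. The other is the number $N$ of noisy examples, which
is usually much larger, because each data point is revisited with fresh noise.

Li and Yan \cite{liyan} asked why a lower bound is a valid substitute for the
likelihood, both as a training objective and as a proxy for the log-density in
downstream tasks. They proved a pointwise density formula: with the true
scores, the continuous-time ELBO equals the log-density (see also \cite{kong}).
From it they explained DDPM training, diffusion classifiers and the diffusion
loss. All of these explanations assume that training has returned the true
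scores.

For a network fitted to a finite sample, the question remains. Maximum
likelihood over a finite class $\F$ has squared Hellinger error of order
$\log|\F|/n$ in every dimension \cite{barron,zhang}. Does the ELBO inherit this
guarantee? The usual analysis bounds the $L^2$ score error by regression theory
and then invokes a sampling theorem \cite{chen,benton}. Since the denoising
loss is of size $d$, it yields sample sizes polynomial in $d$, unless strong
regularity is imposed on the class \cite{block,gupta,kumar}.

This paper shows that the ELBO does inherit the guarantee, and determines how
much noise it takes. When the class contains the true scores and the process is
stopped at noise level $\delta$, the worst-case error of the trained sampler is
\begin{equation}\label{eq:law}
\E\,\Hel^2\;\asymp\;\min\bigg\{1,\ \log|\F|\Big(\frac1n+\frac{d\log(1/\delta)}{N}\Big)\bigg\},
\end{equation}
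with absolute constants on both sides, over a wide range of the parameters.
Thus the dimension has to be paid for in noisy examples, and it need not be
paid for in data. For a misspecified class, or a sampler with finitely many
steps, the upper bound becomes an oracle inequality whose leading constant is
arbitrarily close to one. These results appear in Section~\ref{sec:main}.

The proof adopts the pointwise viewpoint of \cite{liyan}. At each data point,
the error of the learned density formula is the conditional expectation of a
martingale minus half its quadratic variation. The sum of the losses over all
noise levels therefore fluctuates like a log-likelihood ratio, even though the
loss at a single level is of size $d$. In Section~\ref{sec:implications} we use
this fact to justify the trained ELBO as a density estimate and as a
classifier, and to compare it with the exact likelihood and with reweighted
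objectives.

\section{Problem set-up}

We write $\|\cdot\|$ for the Euclidean norm. The symbols $\lesssim$, $\gtrsim$
and $\asymp$ hide absolute constants only. For a probability density $\rho$ and
a function $r\ge0$ with $\int r\le1$, define the Hellinger distance and the
R\'enyi divergence of order $\alpha\in(0,1)$ by
\[
\Hel^2(\rho,r)\coloneqq\int(\sqrt\rho-\sqrt r)^2,\qquad
\Ren_\alpha(\rho\,\|\,r)\coloneqq-\frac1{1-\alpha}\log\int\rho^\alpha r^{1-\alpha}.
\]
The Cauchy--Schwarz inequality and $1-z\le-\log z$ give
\begin{equation}\label{eq:divergences}
\tfrac14\|\rho-r\|_{L^1}^2\le\Hel^2(\rho,r)\le\Ren_{1/2}(\rho\,\|\,r).
\end{equation}

\subsection{The forward process and the DDPM sampler}

Let $X\sim p_{\mathsf{data}}$ satisfy $\|X\|\le\sqrt d$. This is our only
assumption on the data, and any bounded distribution satisfies it after
rescaling. The forward process of \cite{liyan} has marginals
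$X_t=\sqrt{1-t}\,X+\sqrt t\,\varepsilon$ with
$\varepsilon\sim\mathcal N(0,I_d)$. Since $X$ need not have a density, we take
as the target the law of $X_\delta$ for some $\delta\in(0,1/e]$.

It is convenient to index the process by the signal-to-noise ratio
$\lambda=(1-t)/t$ and to set $U_\lambda\coloneqq\sqrt{1-t}\,X_t/t$. By time
inversion of Brownian motion (see e.g., \cite{montanari}),
\begin{equation}\label{eq:forward}
U_\lambda=\lambda X+B_\lambda\quad(0\le\lambda\le\Lambda),\qquad
\Lambda\coloneqq\frac{1-\delta}\delta,\qquad L\coloneqq\log\frac1\delta,
\end{equation}
where $B$ is a Brownian motion independent of $X$. Let $\rho$ be the density of
$U_\Lambda$. It is the density of $X_\delta$ up to a dilation, which does not
affect any of our error measures.

A \emph{denoiser} is a bounded Borel map
$(\lambda,u)\mapsto f_\lambda(u)\in\R^d$. The exact denoiser is
$f^\star_\lambda(u)\coloneqq\E[X\mymid U_\lambda=u]$. A denoiser is equivalent
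to an estimate $f_\lambda(u)-u/\lambda$ of the score of $U_\lambda$, and to an
epsilon predictor $(u-\lambda f_\lambda(u))/\sqrt\lambda$.

Fix a number of steps $T\ge L$ and the grid $\lambda_k\coloneqq e^{kL/T}-1$ for
$0\le k\le T$. Let $\ul$ be the largest grid point not exceeding $\lambda$. We
also allow $T=\infty$, in which case $\ul=\lambda$. The sampler is
\begin{equation}\label{eq:sampler}
\dd Y_\lambda=f_{\ul}(Y_{\ul})\,\dd\lambda+\dd B_\lambda,\qquad Y_0=0,
\end{equation}
and $p_f$ denotes the density of $Y_\Lambda$. As $f$ is bounded,
\eqref{eq:sampler} has a weak solution that is unique in law. For finite $T$,
each step samples from the law of $U_{\lambda_{k+1}}$ given $(U_{\lambda_k},X)$,
with $X$ replaced by its prediction. This is the DDPM update with the
coefficients used in \cite[Section 4.1]{liyan}.

\subsection{The ELBO and the learned density formula}

Up to a term that does not depend on $f$, the negative ELBO of a data point $x$
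is \cite{ho,kingma}
\begin{equation}\label{eq:loss}
\cL_f(x)\coloneqq\frac12\int_0^\Lambda
\E\big[\|f_{\ul}(U_{\ul})-x\|^2\mymid X=x\big]\dd\lambda .
\end{equation}
The ELBO of a point $u$ at the terminal noise level is
\begin{equation}\label{eq:r}
\log r_f(u)\coloneqq-\frac d2\log(2\pi\Lambda)-\frac12\int_0^\Lambda
\bigg(\E\Big[\Big\|f_{\ul}(U_{\ul})-\frac{u-U_\lambda}{\Lambda-\lambda}\Big\|^2
\mymid U_\Lambda=u\Big]-\frac{\lambda d}{\Lambda(\Lambda-\lambda)}\bigg)\dd\lambda .
\end{equation}
Given $U_\Lambda=u$, the process $U$ is a Brownian bridge from $0$ to $u$, so
$r_f$ is determined by $f$ alone. If $f=f^\star$ and $T=\infty$, then
$r_f=\rho$; this is the density formula of \cite{liyan} for our target. In
general, Lemma~\ref{lem:formula} below shows that $r_f\le p_f$ and that
\begin{equation}\label{eq:gap}
\KL(\rho\,\|\,p_f)\le\int\rho\log\frac\rho{r_f}=\Gap(f)\coloneqq\frac12\int_0^\Lambda
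\E\big\|f_{\ul}(U_{\ul})-f^\star_\lambda(U_\lambda)\big\|^2\dd\lambda .
\end{equation}
When $T=\infty$, the gap coincides with the usual $L^2$ score error
\[
\esc^2(f)\coloneqq\frac12\int_0^\Lambda
\E\big\|f_{\ul}(U_{\ul})-f^\star_{\ul}(U_{\ul})\big\|^2\dd\lambda .
\]

\subsection{Training with finitely many data points and noise draws}

From now on $X_1,\ldots,X_n$ denote i.i.d.\ copies of $X$. Each is used $m$
times, so there are $N=nm$ noisy examples. Let
\[
\oL\coloneqq\int_0^\Lambda\frac{\dd\lambda}{1+\ul}\in[L,2L].
\]
Independently for every $i\le n$ and $j\le m$, draw
$\varepsilon_{ij}\sim\mathcal N(0,I_d)$, draw $\lambda$ from the density
$1/(\oL(1+\ul))$, and set $\lambda_{ij}=\ul$. For finite $T$, this picks one of
the $T$ steps uniformly at random. The training loss is
\begin{equation}\label{eq:train}
\widehat\cL(f)\coloneqq\frac1N\sum_{i,j}\ell_f(X_i,\lambda_{ij},\varepsilon_{ij}),
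\qquad
\ell_f(x,\lambda,\varepsilon)\coloneqq\frac{\oL}2(1+\lambda)
\big\|f_\lambda(\lambda x+\sqrt\lambda\,\varepsilon)-x\big\|^2 .
\end{equation}
Given the data, the $(i,j)$-th term has mean $\cL_f(X_i)$. Let $\F$ be a finite
list of $|\F|\ge2$ denoisers. The trained network is any $\fh\in\F$ such that
\[
\widehat\cL(\fh)\le\min_{f\in\F}\widehat\cL(f)+\eopt ,
\]
where the constant $\eopt\ge0$ accounts for inexact optimization.

\section{The finite-sample error of ELBO training}\label{sec:main}

\subsection{Main results}

We need one condition, which limits the loss on a single noisy example. As we
show after the theorem, clipping enforces it for every architecture.

\begin{assumption}\label{as:tail}
There is a number $D\ge32\log(eN)$ such that for every $f\in\F$, every
$\lambda\in[0,\Lambda)$ and every $x$ in the support of $p_{\mathsf{data}}$,
\[
\E_{\varepsilon\sim\mathcal N(0,I_d)}\exp\bigg(
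\frac{(1+\lambda)\|f_\lambda(\lambda x+\sqrt\lambda\,\varepsilon)-x\|^2-D}{32}\bigg)\le1 .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:tail}, for any $\alpha\in(0,1)$ and $\gamma\in(0,1]$,
\begin{align*}
\E\,\Ren_\alpha(\rho\,\|\,p_\fh)\le\E\,\Ren_\alpha(\rho\,\|\,r_\fh)
&\le(1+\gamma)\Big(\min_{f\in\F}\Gap(f)+\eopt\Big)\\
&\qquad+\Big(\frac1{1-\alpha}+\frac C\gamma\Big)\frac{\log|\F|}n
+\frac C\gamma\cdot\frac{DL\log|\F|}N ,
\end{align*}
where $C$ is an absolute constant.
\end{theorem}

We prove the theorem in Section~\ref{sec:proof}. The coefficient of $1/n$ does
not involve $d$, $\delta$, $T$ or $D$. The coefficient of $1/N$ does not
involve $T$, so refining the sampler requires no further noisy examples for a
class of a given size. If the noise in \eqref{eq:train} is integrated exactly,
the proof shows that the last term and Assumption~\ref{as:tail} can both be
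dropped.

Now let $g$ be any Borel map, for instance an unconstrained network. Define its
clipped version by first projecting $g_\lambda(u)$ onto the ball with
\[
\text{center }\ \frac u{1+\lambda}\qquad\text{and}\qquad
\text{radius }\ \frac{2\sqrt d+2\sqrt{\log N}}{\sqrt{1+\lambda}},
\]
and then projecting onto $\{\|x\|\le\sqrt d\}$.

\begin{corollary}\label{cor:clip}
Let $\mathcal G$ be any finite list of at least two Borel maps, and let $\F$
consist of their clipped versions. Then $\E\,\Hel^2(\rho,p_\fh)$ and
$\E\,\Hel^2(\rho,r_\fh)$ are both at most an absolute constant times
\[
\mathcal E\coloneqq\min_{g\in\mathcal G}\esc^2(g)+\eopt+\frac{dL^2}T
+\log|\mathcal G|\Big(\frac1n+\frac{(d+\log N)L}N\Big).
\]
\end{corollary}

Appendix~\ref{app:clip} contains the proof.

\subsection{Matching lower bounds}

We state the lower bounds for $T=\infty$, so that they cannot be attributed to
discretization. Given an integer $K\ge1$, an \emph{instance} is a distribution
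on $\{\|x\|\le\sqrt d\}$ together with a list $\F$ of at most $2^K$ denoisers
that contains $f^\star$ and satisfies Assumption~\ref{as:tail} with $D=212d$.

The lower bound on $N$ covers much more than the loss \eqref{eq:train}. A
\emph{noise design} is any joint law of the pairs
$(\lambda_{ij},\varepsilon_{ij})$, fixed in advance and independent of the
data, under which each $\varepsilon_{ij}$ is standard Gaussian and independent
of $\lambda_{ij}$. It may use any schedule, and may share noise between
examples. A \emph{selection rule} observes the data, these pairs, and the
prediction of every listed denoiser on each of the $N$ noisy examples. It then
returns a position in the list, possibly at random. Minimization of any loss,
with any weights, is a selection rule.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,d_0>0$ such that the following holds when
$T=\infty$, $d\ge d_0$, $\delta\le1/300$, $K\le e^{d/32}$ and $n\le N\le e^d$.
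\begin{enumerate}
\item[(a)] For any density estimator $\widehat p$ that uses the data and a
complete description of $\F$, there is an instance with
$\E\,\Hel^2(\rho,\widehat p)\ge c\min\{1,K/n\}$.
\item[(b)] For any noise design and any selection rule $\fh$, there is an
instance with
\[
\E\,\Hel^2(\rho,p_\fh)\ge c\min\{1,KdL/N\}.
\]
\item[(c)] For any estimator $\fh\in\F$ that uses the data and a complete
description of $\F$, there is an instance with
\[
\E\,\esc^2(\fh)\ge\E\,\KL(\rho\,\|\,p_\fh)\ge c\,d\min\{1,K/n\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Parts (a) and (b), together with
Theorem~\ref{thm:main}, establish \eqref{eq:law}. Part (c) shows that
Theorem~\ref{thm:main} fails for the KL divergence, which is the endpoint
$\alpha=1$. It also shows that any analysis that bounds the sampling error by
the $L^2$ score error of the trained network must lose a factor $d$ in the
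worst case, however many noise draws are used.

\subsection{Comparison with other results}

\paragraph{Finite-sample bounds.}
Early guarantees for general classes depend polynomially on the dimension and
on the inverse noise level \cite{block}. Gupta, Parulekar, Price and Xun
\cite{gupta} made the latter dependence polylogarithmic. For total variation
error $\epsilon$, their sample size is $d^2/\epsilon^3$ times the complexity of
the network class, up to logarithms. They require a second moment in place of
bounded support. The observation that one should bypass the $L^2$ score error
is due to them. In our setting the factor $d^2/\epsilon^3$ becomes
$dL/\epsilon^2$ with one noise draw per data point, and $1/\epsilon^2$ with
repeated draws.

Kumar, Nagaraj and Sarkar \cite{kumar} obtained nearly dimension-free $L^2$
bounds through a martingale decomposition. They noise each data point along a
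full trajectory, and impose Lipschitz and hypercontractivity conditions on the
class. Theorem~\ref{thm:lower}(c) shows that some extra condition is needed for
such an $L^2$ bound. Theorem~\ref{thm:main} shows that none is needed for
sampling or density estimation. Minimax rates over smoothness classes, as in
\cite{oko,miyatake}, concern the dependence on $n$ in a fixed dimension.

\paragraph{The ELBO as a likelihood.}
Chewi, Kalavasis, Mehrotra and Montasser \cite{chewi} used the density formula
to prove asymptotic efficiency of DDPM training in parametric families, where
every candidate is the exact score of a distribution and the noise is
integrated exactly. They also derived a density estimator from an
$L^2$-accurate score oracle. Theorem~\ref{thm:main} is non-asymptotic, and
allows arbitrary networks and finitely many noise draws. Oracle inequalities
for ELBO maximization in variational autoencoders appear in \cite{tang}.

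\paragraph{Origin of the tools.}
The path-space form of the ELBO is known \cite{huang}, and pointwise martingale
identities for the Gaussian channel go back to \cite{venkat}. Our use of
exponential moments follows the classical analysis of maximum likelihood
\cite{barron,zhang}, which also underlies horizon-free bounds in imitation
learning \cite{foster}. Well-separated codes with a hidden critical noise level
were used by Xun and Price \cite{xun} to show that sampling needs
$\widetilde\Omega(\sqrt d)$ score queries. Theorem~\ref{thm:lower}(b) also uses
codes. It hides errors in a subset of noisy inputs that has relative measure of
order $1/(dL)$.

\section{Implications}\label{sec:implications}

We now revisit the uses of the ELBO studied in \cite{liyan}, this time for
trained networks.

\subsection{Counting the data and the passes needed for training}

Consider any architecture with $P$ parameters of $b$ bits each, so that
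$\log|\mathcal G|\le Pb$. Suppose that some parameter value has
$\esc\le\epsilon$, that $\eopt\le\epsilon^2$, and that $N\le e^d$. By
Corollary~\ref{cor:clip} and \eqref{eq:divergences}, the trained DDPM has
expected total variation error $O(\epsilon)$ as soon as
\[
n\gtrsim\frac{Pb}{\epsilon^2},\qquad m\gtrsim d\log\frac1\delta,\qquad
T\gtrsim\frac{d\log^2(1/\delta)}{\epsilon^2}.
\]
The dimension affects the sample size only through the size of the network.

The law \eqref{eq:law} also describes the value of repeated data. In the worst
case, and up to constants, revisiting a data point with fresh noise is as
useful as collecting a new one until $m$ reaches $dL$. Further passes improve
only the constant. In particular, training with a single noise draw per data
point loses a factor $dL$.

\subsection{Justifying the trained ELBO as a log-density}

Corollary~\ref{cor:clip} gives $\E\|\rho-r_\fh\|_{L^1}\lesssim\sqrt{\mathcal E}$.
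So the density formula, evaluated with the trained network, is a density
estimator that needs no normalization. It is also accurate at most points. For
$0<s\le1$, the event $|\log(r/\rho)|>s$ implies $|1-\sqrt{r/\rho}|\ge s/3$.
Hence an independent test point $Z\sim\rho$ satisfies
\[
\P\big(|\log r_\fh(Z)-\log\rho(Z)|>s\big)\lesssim\mathcal E/s^2 .
\]

Suppose next that each data point comes with a context $C$, which the networks
receive as an additional input. The proofs apply without change if $C$ is
included in the filtration at time zero and in every conditioning. They give
\[
\E\big\|\rho(\cdot\mymid C)-r_\fh(\cdot\mymid C)\big\|_{L^1}
+\E\big\|\rho(\cdot\mymid C)-p_\fh(\cdot\mymid C)\big\|_{L^1}\lesssim\sqrt{\mathcal E}
\]
for an independent context $C$. Taking $C$ to be the preceding tokens, this is
a next-token guarantee for the diffusion loss of \cite{mar} with ELBO weights,
where the encoder and the denoiser are trained jointly.

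If $C$ is a class label with known prior $(\pi_c)$, the diffusion classifier
\cite{classifier} predicts $\arg\max_c\pi_c\,r_\fh(u\mymid c)$. The excess
error of a plug-in classifier over the Bayes rule is at most
$\sum_c\pi_c\|\rho(\cdot\mymid c)-r_\fh(\cdot\mymid c)\|_{L^1}$. On test points
at noise level $\delta$, its expected excess error is therefore
$O(\sqrt{\mathcal E})$, with no additional factor for the number of classes.

\subsection{Comparing the ELBO with the exact likelihood}

One might expect to do better by maximizing the exact likelihood $p_f$, if it
could be computed. For a well-specified linear class the comparison goes the
other way. Let $T=\infty$, and consider an affine space of denoisers that
contains $f^\star$. We may write it as
\[
f_\theta=f^\star+\sum_{j=1}^k\theta_j\psi_j\quad(\theta\in\R^k),\qquad
\E\int_0^\Lambda\langle\psi_j,\psi_l\rangle(\lambda,U_\lambda)\,\dd\lambda=\ind\{j=l\},
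\]
with bounded $\psi_j$. We give both methods the same i.i.d.\ sample
$Z_1,\ldots,Z_n\sim\rho$.

\begin{theorem}\label{thm:mle}
Let $V$ be the Fisher information of the model $(p_{f_\theta})$ at $\theta=0$.
Its eigenvalues $v_1,\ldots,v_k$ lie in $[0,1]$. The maximizer $\widehat\theta$
of $\sum_i\log r_{f_\theta}(Z_i)$ satisfies
\[
2n\,\KL(\rho\,\|\,p_{f_{\widehat\theta}})\overset{\mathrm d}\longrightarrow
\sum_{j=1}^kv_j^2\zeta_j^2,\qquad\zeta\sim\mathcal N(0,I_k).
\]
If $V$ is nonsingular, the corresponding limit for any consistent maximizer of
$\sum_i\log p_{f_\theta}(Z_i)$ is $\sum_{j=1}^k\zeta_j^2$.
\end{theorem}

See Appendix~\ref{app:mle} for the proof. The ELBO is asymptotically at least
as accurate, and it is strictly more accurate unless $V=I_k$. The reason is
that the slack $\log(p_f/r_f)$ is a nonnegative penalty that vanishes at the
exact denoiser of every distribution. There is no conflict with the
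Cram\'er--Rao bound, because the gain uses the hypothesis that the class
contains $f^\star$. This is stronger than containing some $f$ with $p_f=\rho$.

\subsection{Quantifying the cost of reweighting}

In practice the integrand of \eqref{eq:loss} is often multiplied by a bounded
weight $w(\lambda)>0$. This does not move the population minimizer over a
well-specified class. It can, however, destroy the maximum likelihood rate,
even if the noise is integrated exactly.

\begin{prop}\label{prop:weights}
Let $T=\infty$. Suppose that $a_1,a_2\in[1,\Lambda/2]$ and $\kappa\ge1$ satisfy
\[
\inf_{[a_1,2a_1]}w\ge\kappa\sup_{[a_2,2a_2]}w .
\]
There are a distribution on $\R^2$ and a one-parameter affine class containing
$f^\star$ such that the minimizer $\fh$ of the weighted empirical loss
satisfies
$2n\,\KL(\rho\,\|\,p_\fh)\overset{\mathrm d}\to\sigma^2\zeta_1^2$ with
$\sigma^2\gtrsim\kappa$. For the unweighted loss on the same class, the limit
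holds with $\sigma^2\le1$.
\end{prop}

The proof is in Appendix~\ref{app:weights}. Thus the maximum likelihood rate
can hold for all classes only if the weights on different octaves of
$[1,\Lambda]$ are comparable in the above sense. For example, averaging the
noise-prediction error uniformly over $t$ corresponds to
$w(\lambda)=\lambda/(1+\lambda)^2$, which allows $\kappa\asymp1/\delta$ for
small $\delta$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

By the innovation theorem \cite[Chapter 7]{liptser}, the process
\[
W_\lambda\coloneqq U_\lambda-\int_0^\lambda f^\star_s(U_s)\,\dd s
\]
is a Brownian motion in the filtration of $U$. For a denoiser $f$, let
$e_\lambda\coloneqq f_{\ul}(U_{\ul})-f^\star_\lambda(U_\lambda)$, which is
bounded and adapted to this filtration. Define
\[
M_f\coloneqq\int_0^\Lambda\langle e_\lambda,\dd W_\lambda\rangle,\quad
I_f\coloneqq\int_0^\Lambda\|e_\lambda\|^2\dd\lambda,\quad
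S_f(x)\coloneqq\E[M_f\mymid X=x],\quad Q_f(x)\coloneqq\E[I_f\mymid X=x].
\]
Then $\E S_f(X)=0$ and $\E Q_f(X)=2\Gap(f)$. Let $\cL^\star(x)$ be the loss
\eqref{eq:loss} of $f^\star$ with $T=\infty$. The argument rests on three
lemmas, which are proved at the end of the section.

\begin{lemma}[Error of the learned density formula]\label{lem:formula}
For every denoiser $f$, we have $r_f\le p_f$ almost everywhere, and almost
surely
\begin{align}
\cL_f(X)-\cL^\star(X)&=\tfrac12Q_f(X)-S_f(X),\label{eq:id-1}\\
\log r_f(U_\Lambda)-\log\rho(U_\Lambda)&=\E\big[M_f-\tfrac12I_f\mymid U_\Lambda\big].\label{eq:id-2}
\end{align}
Moreover, for every $a\in\R$ and every $\sigma$-field $\mathcal A$,
\begin{equation}\label{eq:exp}
\E\exp\Big(a\,\E[M_f\mymid\mathcal A]-\frac{a^2}2\E[I_f\mymid\mathcal A]\Big)\le1 .
\end{equation}
\end{lemma}

The second lemma replaces the mean of $Q_f$ by an exponential average, which is
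insensitive to rare data points with a large error.

\begin{lemma}[From pointwise errors to divergences]\label{lem:renyi}
Let $\eta>0$ and $\tau\coloneqq\frac1{1-\alpha}+\frac1\eta$. For every
denoiser $f$,
\[
\Ren_\alpha(\rho\,\|\,r_f)\le-\tau\log\E\exp\Big(-\frac{1+\eta}{2\tau}Q_f(X)\Big).
\]
\end{lemma}

The third lemma concerns one noisy example with its data point held fixed. It
is the only place where $D$ appears.

\begin{lemma}[Error from sampling the noise]\label{lem:noise}
Let $f,f^\circ\in\F$, $\eta\in(0,1]$ and $s\coloneqq\eta/(4\oL D)$. For $x$ in
the support of $p_{\mathsf{data}}$, let
$\xi\coloneqq(\ell_f-\ell_{f^\circ})(x,\lambda_{11},\varepsilon_{11})$. Then
\[
\log\E e^{-s\xi}\le-s\big(\cL_f(x)-\cL_{f^\circ}(x)\big)
+s\eta\big(Q_f(x)+Q_{f^\circ}(x)\big)+\frac2N .
\]
\end{lemma}

We also use the following consequence of Jensen's inequality. If random
variables $(\Phi_f)_{f\in\F}$ satisfy $\E e^{\Phi_f}\le1$ for every $f$, then
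\begin{equation}\label{eq:select}
\E\,\Phi_\fh\le\log\E\sum_{f\in\F}e^{\Phi_f}\le\log|\F| .
\end{equation}
Let $f^\circ$ minimize the gap over $\F$. Put $A\coloneqq\Gap(f^\circ)$ and
$\eta\coloneqq\gamma/10$, and write
$P_n\varphi\coloneqq n^{-1}\sum_i\varphi(X_i)$.

\paragraph{Step 1: averaging over the noise.}
Given the data, the $N$ noisy examples are independent. By
Lemma~\ref{lem:noise}, we may apply \eqref{eq:select} to
\[
\Phi_f=sN\Big[P_n(\cL_f-\cL_{f^\circ})-\big(\widehat\cL(f)-\widehat\cL(f^\circ)\big)
-\eta P_n(Q_f+Q_{f^\circ})\Big]-2 .
\]
Since $\widehat\cL(\fh)-\widehat\cL(f^\circ)\le\eopt$ and
$\E P_nQ_{f^\circ}=2A$, this gives
\begin{equation}\label{eq:step1}
\E P_n(\cL_\fh-\cL_{f^\circ})\le\eopt+\eta\,\E P_nQ_\fh+2\eta A
+\frac{4\oL D(\log|\F|+2)}{\eta N}.
\end{equation}

\paragraph{Step 2: bounding the error at the training points.}
By \eqref{eq:exp} with $a=\eta$ and $\mathcal A=\sigma(X)$, we may apply
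\eqref{eq:select} to $\Phi_f=nP_n(\eta S_f-\eta^2Q_f/2)$. Hence
\begin{equation}\label{eq:step2}
\E P_nS_\fh\le\frac\eta2\E P_nQ_\fh+\frac{\log|\F|}{\eta n}.
\end{equation}
It follows that
\[
\E P_n(\cL_\fh-\cL_{f^\circ})
\overset{\text{(i)}}=\frac12\E P_nQ_\fh-\E P_nS_\fh-A
\overset{\text{(ii)}}\ge\frac{1-\eta}2\E P_nQ_\fh-A-\frac{\log|\F|}{\eta n}.
\]
Here step (i) applies \eqref{eq:id-1} to both $\fh$ and $f^\circ$, and step
(ii) is \eqref{eq:step2}. Comparing with \eqref{eq:step1}, we obtain
\begin{equation}\label{eq:insample}
\frac{1-3\eta}2\,\E P_nQ_\fh\le(1+2\eta)A+\eopt+\frac{\log|\F|}{\eta n}
+\frac{4\oL D(\log|\F|+2)}{\eta N}.
\end{equation}

\paragraph{Step 3: passing to unseen data.}
By Lemma~\ref{lem:renyi} and the independence of the data points, we may apply
\eqref{eq:select} to
\[
\Phi_f=\frac n\tau\Big[\Ren_\alpha(\rho\,\|\,r_f)-\frac{1+\eta}2P_nQ_f\Big].
\]
Therefore
\[
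\E\,\Ren_\alpha(\rho\,\|\,r_\fh)\le\frac{1+\eta}2\E P_nQ_\fh
+\Big(\frac1{1-\alpha}+\frac1\eta\Big)\frac{\log|\F|}n .
\]
Now insert \eqref{eq:insample}, and use $\oL\le2L$, $|\F|\ge2$ and
\[
\frac{(1+\eta)(1+2\eta)}{1-3\eta}\le1+10\eta=1+\gamma\qquad(0<\eta\le1/10).
\]
This proves the bound for $r_\fh$. The bound for $p_\fh$ follows from
$r_\fh\le p_\fh$. \qed

\paragraph{Proof of Lemma~\ref{lem:formula}.}
Abbreviate $f=f_{\ul}(U_{\ul})$ and $f^\star=f^\star_\lambda(U_\lambda)$ inside
integrals. Then
\[
\|f-X\|^2-\|f^\star-X\|^2=\|e_\lambda\|^2-2\langle e_\lambda,X-f^\star\rangle,
\qquad\dd W_\lambda=(X-f^\star)\,\dd\lambda+\dd B_\lambda .
\]
Consequently,
\[
\frac12\int_0^\Lambda\big(\|f-X\|^2-\|f^\star-X\|^2\big)\dd\lambda
=\frac12I_f-M_f+\int_0^\Lambda\langle e_\lambda,\dd B_\lambda\rangle .
\]
The last integral has mean zero given $X$, which proves \eqref{eq:id-1}.

Let $\mathsf P$ and $\mathsf P_f$ be the laws of the paths \eqref{eq:forward}
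and \eqref{eq:sampler}, let $\mathsf W$ be Wiener measure, and let
$\phi_\Lambda$ be the density of $\mathcal N(0,\Lambda I_d)$. Given $X=x$, the
path $U$ has density $\exp(\langle x,U_\Lambda\rangle-\Lambda\|x\|^2/2)$ with
respect to $\mathsf W$. This depends only on the endpoint. Hence, given
$U_\Lambda$, the path is a Brownian bridge independent of $X$, and
$\dd\mathsf P/\dd\mathsf W=(\rho/\phi_\Lambda)(U_\Lambda)$. As all drifts are
bounded, Girsanov's theorem gives
\[
\frac{\dd\mathsf P_f}{\dd\mathsf P}=e^{M_f-I_f/2},\qquad
\log\frac{\dd\mathsf P_f}{\dd\mathsf W}
=\int_0^\Lambda\langle f,\dd U_\lambda\rangle-\frac12\int_0^\Lambda\|f\|^2\dd\lambda .
\]
The bridge ending at $u$ has drift
$b_\lambda=(u-U_\lambda)/(\Lambda-\lambda)$, which satisfies
\[
\E\big[\|b_\lambda\|^2\mymid U_\Lambda=u\big]
=\frac{\|u\|^2}{\Lambda^2}+\frac{\lambda d}{\Lambda(\Lambda-\lambda)} .
\]
In particular, $\int_0^\Lambda\|b_\lambda\|\dd\lambda$ has finite conditional
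mean. Expanding the square in \eqref{eq:r} now yields
\begin{align*}
\log r_f(u)&=\log\phi_\Lambda(u)+\int_0^\Lambda
\E\big[\langle f,b_\lambda\rangle-\tfrac12\|f\|^2\mymid U_\Lambda=u\big]\dd\lambda\\
&=\log\phi_\Lambda(u)+\E\Big[\log\frac{\dd\mathsf P_f}{\dd\mathsf W}\mymid U_\Lambda=u\Big]
=\log\rho(u)+\E\Big[\log\frac{\dd\mathsf P_f}{\dd\mathsf P}\mymid U_\Lambda=u\Big],
\end{align*}
which is \eqref{eq:id-2}. We also have
\begin{equation}\label{eq:pf}
(p_f/\rho)(U_\Lambda)=\E\big[e^{M_f-I_f/2}\mymid U_\Lambda\big],
\end{equation}
so $r_f\le p_f$ by Jensen's inequality. Finally, \eqref{eq:exp} follows from
$\E\exp(aM_f-a^2I_f/2)=1$ and Jensen's inequality conditional on $\mathcal A$.
\qed

\paragraph{Proof of Lemma~\ref{lem:renyi}.}
Let $\beta\coloneqq1-\alpha$, $S\coloneqq\E[M_f\mymid U_\Lambda]$ and
$Q\coloneqq\E[I_f\mymid U_\Lambda]$. Set
\[
G_1\coloneqq e^{\beta(S-Q/2)},\qquad G_2\coloneqq e^{-\eta S-\eta^2Q/2}.
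\]
By \eqref{eq:id-2} and \eqref{eq:exp}, we have
$\E G_1=\exp(-\beta\Ren_\alpha(\rho\,\|\,r_f))$ and $\E G_2\le1$. The path is
independent of $X$ given $U_\Lambda$, so $Q_f(X)=\E[Q\mymid X]$. Hence
\[
\E e^{-\frac{1+\eta}{2\tau}Q_f(X)}
\overset{\text{(i)}}\le\E e^{-\frac{1+\eta}{2\tau}Q}
\overset{\text{(ii)}}=\E\Big[G_1^{\frac\eta{\beta+\eta}}G_2^{\frac\beta{\beta+\eta}}\Big]
\overset{\text{(iii)}}\le e^{-\Ren_\alpha(\rho\,\|\,r_f)/\tau}.
\]
Here step (i) is Jensen's inequality. In step (ii) the terms in $S$ cancel, and
we use $1/\tau=\beta\eta/(\beta+\eta)$. Step (iii) is H\"older's inequality.
\qed

\paragraph{Proof of Lemma~\ref{lem:noise}.}
Evaluate $f$ and $f^\circ$ at the noisy example, whose level we call $\lambda$.
Put
\[
\Gamma\coloneqq(1+\lambda)\max\{\|f-x\|^2,\|f^\circ-x\|^2\},\qquad
\Delta\coloneqq(1+\lambda)\|f-f^\circ\|^2 .
\]
Then $|\xi|\le\oL\Gamma/2$ and $\xi^2\le\oL^2\Gamma\Delta$. By the choice of
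the level distribution,
\[
\oL\,\E\Delta=\int_0^\Lambda
\E\big[\|f_{\ul}(U_{\ul})-f^\circ_{\ul}(U_{\ul})\|^2\mymid X=x\big]\dd\lambda
\le2Q_f(x)+2Q_{f^\circ}(x).
\]
Let $v\coloneqq-s\xi$, so that $|v|\le\Gamma/(2D)$. If $\Gamma\le2D$, then
$|v|\le1$ and
\[
e^v-1-v\le v^2\le2s^2\oL^2D\Delta=\frac{s\eta}2\oL\Delta .
\]
If $\Gamma>2D$, then $D\ge32\log(eN)$ gives
\[
e^v-1-v\le e^{\Gamma/(2D)}\le e^{1+(\Gamma-2D)/32}\le\frac1Ne^{(\Gamma-D)/32}.
\]
The last expression has mean at most $2/N$ by Assumption~\ref{as:tail}. Thus
\[
\E e^v\le1-s\,\E\xi+s\eta\big(Q_f(x)+Q_{f^\circ}(x)\big)+\frac2N .
\]
The lemma follows from $\E\xi=\cL_f(x)-\cL_{f^\circ}(x)$ and $\log(1+z)\le z$.
\qed

\section{Discussion}

We have shown that ELBO training uses data as efficiently as maximum
likelihood, for arbitrary bounded data and arbitrary finite classes of clipped
networks. The dimension enters through the number of noisy examples, and we
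determined this dependence up to absolute constants. The same guarantee holds
for the density formula evaluated with the trained network.

Several questions remain. Theorem~\ref{thm:lower}(b) concerns noise designs
that are fixed in advance, followed by the continuous-time sampler. It does not
exclude savings from choosing the noisy examples adaptively, or from a sampler
designed to tolerate rare errors. Our bounds take the optimization error as
given, and they measure the class by its cardinality, so they do not explain
generalization when the parameters outnumber the data points. Finally,
Proposition~\ref{prop:weights} concerns the KL divergence. Reweighted
objectives may well be preferable under transport or perceptual criteria.

\appendix

\section{Proof of Corollary~\ref{cor:clip}}\label{app:clip}

\paragraph{Verifying Assumption~\ref{as:tail}.}
Suppose that for some $b>0$ and all $\lambda$, $\varepsilon$ and $x$ in the
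support,
\begin{equation}\label{eq:envelope}
\sqrt{1+\lambda}\,\big\|f_\lambda(\lambda x+\sqrt\lambda\,\varepsilon)-x\big\|\le b+2\|\varepsilon\| .
\end{equation}
The square of the right-hand side is at most $2b^2+8\|\varepsilon\|^2$, and
$\E e^{\|\varepsilon\|^2/4}=2^{d/2}$. So the inequality in
Assumption~\ref{as:tail} holds for every $D\ge2b^2+12d$.

For $u=\lambda x+\sqrt\lambda\,\varepsilon$ we have
\begin{equation}\label{eq:center}
\sqrt{1+\lambda}\,\Big\|\frac u{1+\lambda}-x\Big\|\le\sqrt d+\|\varepsilon\| .
\end{equation}
The second projection does not increase the distance to $x$. Hence every
clipped network satisfies \eqref{eq:envelope} with
$b=3\sqrt d+2\sqrt{\log N}$, and we may take $D\asymp d+\log N$.

\paragraph{The effect of clipping.}
Let $f$ be the clipped version of $g$. If
$\|\varepsilon\|\le\sqrt d+2\sqrt{\log N}$, then $x$ lies in both balls by
\eqref{eq:center}, and so $\ell_f\le\ell_g$. The complementary event has
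probability at most $N^{-2}$ by Gaussian concentration. On that event,
\eqref{eq:envelope} gives $\ell_f\lesssim L\|\varepsilon\|^2$. The
Cauchy--Schwarz inequality then yields $\cL_f(x)\le\cL_g(x)+O(dL/N)$. By
orthogonality, $\Gap(g)=\E[\cL_g(X)-\cL^\star(X)]$ for every $g$, where both
sides may be infinite. Therefore
\[
\Gap(f)\le\Gap(g)+O(dL/N).
\]

\paragraph{The discretization error.}
The following estimate is of the type proved in \cite{benton}. Let
$\mathsf e(\lambda)\coloneqq\E\|X-f^\star_\lambda(U_\lambda)\|^2$. This function
is nonincreasing, and comparison with the estimator $U_\lambda/(1+\lambda)$
shows that $\mathsf e(\lambda)\le d/(1+\lambda)$. Since
$f^\star_\lambda(U_\lambda)$ is a martingale,
\begin{align*}
\Gap(g)-\esc^2(g)&=\frac12\int_0^\Lambda\big(\mathsf e(\ul)-\mathsf e(\lambda)\big)\dd\lambda
\overset{\text{(i)}}\le\frac LT\sum_{k=0}^{T-1}(1+\lambda_k)
\big(\mathsf e(\lambda_k)-\mathsf e(\lambda_{k+1})\big)\\
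&\overset{\text{(ii)}}\le\frac LT\Big(\mathsf e(0)+\int_0^\Lambda\mathsf e(\lambda)\,\dd\lambda\Big)
\le\frac{dL(1+L)}T
\end{align*}
whenever $\esc(g)<\infty$. Here step (i) uses
$\lambda_{k+1}-\lambda_k\le2(1+\lambda_k)L/T$, and step (ii) is summation by
parts. The corollary now follows from Theorem~\ref{thm:main} with $\alpha=1/2$
and $\gamma=1$, together with \eqref{eq:divergences}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Throughout this appendix, $d$ exceeds a sufficiently large absolute constant.

\subsection{Preliminaries}

Let $q$ be a multiple of $K$ with $2e^{d/32}\le q\le3e^{d/32}$, so that
$q+1\le e^{d/16}$. By Hoeffding's inequality, two independent uniform points of
$\{\pm1\}^d$ have inner product above $d/2$ with probability at most
$e^{-d/8}$. A union bound gives points $z_0,\ldots,z_q\in\{\pm1\}^d$ with
\begin{equation}\label{eq:code}
\langle z_a,z_b\rangle\le d/2,\qquad\text{and hence}\qquad
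d\le\|z_a-z_b\|^2\le4d\qquad(a\ne b).
\end{equation}

\begin{claim}\label{claim:exact}
Let $\mu$ be a discrete distribution on $\{\|x\|\le\sqrt d\}$ whose atoms have
mass at least $e^{-3d}$. Then its exact denoiser satisfies \eqref{eq:envelope}
with $b=5\sqrt d$.
\end{claim}

\begin{proof}
Let $\lambda>0$ and $u=\lambda x+\sqrt\lambda\,\varepsilon$. For an atom $x'$,
put $\varepsilon'\coloneqq(u-\lambda x')/\sqrt\lambda$. The posterior is
$\pi(x')=\mu(x')e^{-\|\varepsilon'\|^2/2}/\mathcal Z$, where
$\mathcal Z\ge\mu(x)e^{-\|\varepsilon\|^2/2}$. From $\KL(\pi\,\|\,\mu)\ge0$ we
get
\[
\E_\pi\|\varepsilon'\|^2\le-2\log\mathcal Z\le\|\varepsilon\|^2+6d .
\]
Thus
$\sqrt\lambda\,\|f^\star_\lambda(u)-x\|=\|\varepsilon-\E_\pi\varepsilon'\|
\le2\|\varepsilon\|+\sqrt{6d}$. Adding the bound
$\|f^\star_\lambda(u)-x\|\le2\sqrt d$, which also covers $\lambda=0$, proves
the claim.
\end{proof}

All denoisers below satisfy \eqref{eq:envelope} with $b=10\sqrt d$. Since
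$N\le e^d$, they satisfy Assumption~\ref{as:tail} with $D=212d$.

\subsection{Proof of parts (a) and (c)}

Let $K'\coloneqq\min\{K,n\}$ and $w\coloneqq1/(4n)$. Label $2K'$ of the points
$z_1,\ldots,z_q$ as $z_{j,\pm}$ for $j\le K'$. For $\sigma\in\{\pm\}^{K'}$, let
$\mu_\sigma$ give mass $w$ to each $z_{j,\sigma_j}$, mass $we^{-d}$ to each
$z_{j,-\sigma_j}$, and the remaining mass to $z_0$. Let $\rho_\sigma$ be the
corresponding target, and let $\F$ list the exact denoisers of all
$\mu_\sigma$. These distributions have a common support, so each
$(\mu_\sigma,\F)$ is an instance by Claim~\ref{claim:exact}. The sampler driven
by the denoiser of $\mu_\sigma$ has output density $\rho_\sigma$.

Let $A_{j,\pm}$ be the set of $u$ for which $z_{j,\pm}$ is the atom nearest to
$u/\Lambda$. By \eqref{eq:code} and $\Lambda\ge299$, the atom nearest to
$U_\Lambda/\Lambda$ differs from $X$ with conditional probability at most
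$qe^{-\Lambda d/8}\le e^{-3d}\le we^{-d}$. Therefore
\begin{equation}\label{eq:cells}
\rho_\sigma(A_{j,\sigma_j})\ge w/2,\qquad
\rho_\sigma(A_{j,-\sigma_j})\le2we^{-d}\le w/8 .
\end{equation}

Draw $\sigma$ uniformly. For each $j$, with probability at least $1-2nw=1/2$,
neither of $z_{j,\pm}$ appears in the data. Given such data, $\sigma_j$ is
still uniform. By \eqref{eq:cells}, the quantity
\[
\int_{A_{j,+}}\big(\sqrt{\rho_\sigma}-\sqrt{\widehat p}\big)^2
\ge\Big(\sqrt{\rho_\sigma(A_{j,+})}-\sqrt{\widehat p(A_{j,+})}\Big)^2
\]
then has conditional mean at least $(\sqrt{w/2}-\sqrt{w/8})^2/4=w/32$. Summing
over $j$ gives $\E\,\Hel^2\ge K'w/64$, which proves (a).

For (c), let $\fh$ be the denoiser of $\mu_{\widehat\sigma}$. The same argument
shows that $\P(\widehat\sigma_j\ne\sigma_j)\ge1/4$. Write the KL divergence as
the integral of the nonnegative function $\rho\log(\rho/p)-\rho+p$. By the
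log-sum inequality and \eqref{eq:cells}, each cell $A_{j,\sigma_j}$ with
$\widehat\sigma_j\ne\sigma_j$ contributes at least $(w/2)(d-\log4-1)$. Hence
$\E\,\KL\gtrsim dK'w$, and \eqref{eq:gap} completes the proof. \qed

\subsection{Proof of part (b)}

When the data form a code, the sampler commits to a codeword during a set of
times of total length of order $1/d$. We bias the denoiser only at these
moments. Training examples rarely fall there, whereas sample paths pass
through them.

\paragraph{Step 1: the posterior moves quickly.}
Set
\[
\nu\coloneqq\min\big\{1/2,\ 2^{-17}KdL/N\big\}\ge e^{-2d}.
\]
Let the random index $\mathsf a$ equal $0$ with probability $\mu_0=1-\nu$, and
equal each $a\in\{1,\ldots,q\}$ with probability $\mu_a=\nu/q$. Until Step 4 we
work with the process $V_s=sz_{\mathsf a}+B_s$ on an interval $[0,s_\star]$,
where $s_\star\ge16$ is arbitrary. Its posterior and exact denoiser are
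\[
\pi_a(u)=\frac{\mu_ae^{\langle z_a,u\rangle}}{\sum_b\mu_be^{\langle z_b,u\rangle}},
\qquad\overline z(u)=\sum_b\pi_b(u)z_b .
\]
Direct differentiation gives
\begin{equation}\label{eq:harmonic}
\nabla\pi_a=\pi_a(z_a-\overline z),\qquad
\langle\overline z,\nabla\pi_a\rangle+\tfrac12\mathsf{tr}(\nabla^2\pi_a)=0 .
\end{equation}
Thus $\pi_a(V_s)$ is a martingale with quadratic variation
$\int\|\nabla\pi_a(V_s)\|^2\dd s$. For $1\le a\le q$, define the disjoint sets
\[
E_a\coloneqq\big\{(s,u):\ 2^{-8}\le s\le16,\ \ 1/2<\pi_a(u)<3/4\big\}.
\]
By \eqref{eq:code},
$\langle\nabla\pi_a,z_a\rangle\ge\pi_a(1-\pi_a)d/2$. Therefore
\begin{equation}\label{eq:speed}
\|\nabla\pi_a\|^2\ge d/128\qquad\text{on }E_a .
\end{equation}
In what follows, integrands are evaluated along the path.

\begin{claim}\label{claim:cross}
For $1\le a\le q$, we have
$\mu_a/16\le\E\int\ind_{E_a}\|\nabla\pi_a\|^2\dd s\le\mu_a$.
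\end{claim}

\begin{proof}
Let $\Psi$ be the convex $C^1$ function with $\Psi=0$ on $[0,1/2]$ and
$\Psi''=2\cdot\ind_{(1/2,3/4)}$. Then $\Psi(1)=3/16$ and $\Psi'(1)=1/2$. For
$p\in[0,1]$, convexity and nonnegativity give
\begin{equation}\label{eq:Psi}
p\Big(\frac3{16}-\frac{1-p}2\Big)\le\Psi(p)\le\frac3{16}\,p\,\ind\{p>1/2\}.
\end{equation}
Put $s_0\coloneqq2^{-8}$. By the It\^o--Tanaka formula, the quantity in the
claim equals
\[
\E\Psi(\pi_a(V_{16}))-\E\Psi(\pi_a(V_{s_0})).
\]
The upper bound follows from \eqref{eq:Psi} and $\E\pi_a(V_{16})=\mu_a$.

For the lower bound, let $\P_a$ and $\E_a$ denote conditioning on
$\mathsf a=a$, so that $\E[\pi_a(V_s)\varphi(V_s)]=\mu_a\E_a\varphi(V_s)$. At
time $16$, the inequality $\pi_b\le\sqrt{\pi_b/\pi_a}$ gives
\[
\E_a[1-\pi_a(V_{16})]\le\sum_{b\ne a}\sqrt{\mu_b/\mu_a}\,e^{-2\|z_a-z_b\|^2}
\le q\sqrt{q/\nu}\,e^{-2d}\le\frac18 .
\]
Hence $\E\Psi(\pi_a(V_{16}))\ge\mu_a/8$.

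Next, let $\Omega\coloneqq\{\pi_a(V_{s_0})>1/2\}$. Markov's inequality gives
$\P(\Omega)\le2\mu_a\le e^{-d/32}$. By convexity and \eqref{eq:code}, the KL
divergence between the laws of $V_{s_0}$ under $\P_a$ and under $\P$ is at most
$2s_0d$. Data processing then gives
\[
\P_a(\Omega)\,\frac d{32}\le2s_0d+\log2 ,
\]
so that $\P_a(\Omega)\le1/3$. Hence $\E\Psi(\pi_a(V_{s_0}))\le\mu_a/16$, which
proves the claim.
\end{proof}

\paragraph{Step 2: constructing the biased denoisers.}
For signs $\omega_1,\ldots,\omega_q$, define
\[
h\coloneqq\sum_{a=1}^q\omega_a\pi_a,\qquad
E_a'\coloneqq E_a\cap\{\|\nabla h\|\ge\|\nabla\pi_a\|\}.
\]
Then $|h|\le1$ and $\E h(V_s)^2\le\nu$. By \eqref{eq:harmonic} and the
Cauchy--Schwarz inequality, $\|\nabla h\|\le\sqrt d$.

At any point, and for any values of the other signs, at least one value of
$\omega_a$ gives $\|\nabla h\|\ge\|\nabla\pi_a\|$. Averaging over uniform signs
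and using Claim~\ref{claim:cross}, we can fix $\omega$ so that
\[
\sum_{a=1}^q\E\int\ind_{E_a'}\|\nabla h\|^2\dd s\ge\frac\nu{32}.
\]
Split $\{1,\ldots,q\}$ into $K$ blocks of equal size, and let $\cD_j$ be the
union of the sets $E_a'$ over the $j$-th block. Put
\[
w_j\coloneqq\E\int\ind_{\cD_j}\|\nabla h\|^2\dd s,\qquad
\chi_j(s)\coloneqq\P\big((s,V_s)\in\cD_j\big).
\]
These quantities satisfy
\begin{equation}\label{eq:blocks}
\frac\nu{32}\le\sum_{j=1}^Kw_j\le\nu,\qquad
\int_0^\infty\chi_j(s)\frac{\dd s}s\le\frac{2^{15}\nu}{Kd}.
\end{equation}
The upper bound on the sum holds because the expected quadratic variation of
$h(V_s)$ is at most $\nu$. The last bound combines \eqref{eq:speed},
Claim~\ref{claim:cross} and $s\ge2^{-8}$.

For $J\subseteq\{1,\ldots,K\}$, let $\cD_J\coloneqq\bigcup_{j\in J}\cD_j$ and
$w(J)\coloneqq\sum_{j\in J}w_j$, and define
\[
g^J_s(u)\coloneqq\overline z(u)+\ind_{\cD_J}(s,u)\,\nabla h(u).
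\]

\paragraph{Step 3: the bias changes the output.}
Let $\mathsf P$ be the law of the path $V$, and let $\mathsf P_J$ be the law of
the sampler with drift $g^J$, with expectation $\E_J$. Let $\Hel_J$ be the
Hellinger distance between their marginals at time $s_\star$.

\begin{claim}\label{claim:shift}
We have $\Hel_J\ge w(J)/(18\sqrt\nu)$.
\end{claim}

\begin{proof}
Let $I\coloneqq\int\ind_{\cD_J}\|\nabla h\|^2\dd s$, so that $\E I=w(J)$. By
It\^o's formula with \eqref{eq:harmonic}, and by Girsanov's theorem,
\begin{equation}\label{eq:shift}
\E_Jh(V_{s_\star})-\E h(V_{s_\star})=\E_JI,\qquad
\KL(\mathsf P_J\,\|\,\mathsf P)=\tfrac12\E_JI ,
\end{equation}
where $V$ now denotes the coordinate process.

We first compare $\E_JI$ with $\E I$. For any two laws and any function
$0\le\varphi\le1$, the triangle inequality in $L^2$ gives
\begin{equation}\label{eq:triangle}
\big|\sqrt{\E_{\mathsf Q}\varphi}-\sqrt{\E_{\mathsf Q'}\varphi}\big|\le\Hel(\mathsf Q,\mathsf Q').
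\end{equation}
Apply this to $\varphi=\min\{I,1\}$, and use $\Hel^2\le\KL$ with
\eqref{eq:shift}. We obtain
\[
\E\min\{I,1\}\le2\,\E_JI+2\,\KL(\mathsf P_J\,\|\,\mathsf P)=3\,\E_JI .
\]
Under $\mathsf P$, the martingale $h(V_s)$ is bounded by $1$. After any
stopping time, its remaining quadratic variation therefore has conditional mean
at most $1$. Stopping when the running integral in $I$ reaches $1$, we get
$\E(I-1)_+\le\P(I\ge1)\le\E\min\{I,1\}$. Hence
\[
w(J)\le2\,\E\min\{I,1\}\le6\,\E_JI .
\]

Let $p$ and $p_J$ be the two terminal densities. Then
\[
\frac{w(J)}6\le\int h\,(p_J-p)
\overset{\text{(i)}}\le\Hel_J\big(\|h\|_{L^2(p_J)}+\|h\|_{L^2(p)}\big)
\overset{\text{(ii)}}\le\Hel_J\big(2\sqrt\nu+\Hel_J\big).
\]
Here step (i) is the Cauchy--Schwarz inequality, and step (ii) is
\eqref{eq:triangle} with $\varphi=h^2$. This proves the claim if
$\Hel_J\le\sqrt\nu$. Otherwise the claim follows from $w(J)\le\nu$.
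\end{proof}

\paragraph{Step 4: hiding the bias from the training examples.}
Choose a scale $R>0$ such that $\log R^2$ is uniform on
$[\log(16/\Lambda),0]$. This interval has length at least $L/2$, because
$\delta\le1/300$. Independently, choose $\sigma^\star$ uniformly from
$\{0,1\}^K$. Let the data be distributed as $Rz_{\mathsf a}$, and let $\F$ list
the denoisers
\[
f^\sigma_\lambda(u)\coloneqq R\,g^{J(\sigma)}_{R^2\lambda}(Ru),\qquad
J(\sigma)\coloneqq\{j:\sigma_j\ne\sigma_j^\star\},\qquad\sigma\in\{0,1\}^K .
\]
The change of variables $(\lambda,u)\mapsto(R^2\lambda,Ru)$ maps $U$ to $V$,
and maps the sampler for $f^\sigma$ to the sampler for $g^{J(\sigma)}$, with
$s_\star=R^2\Lambda\ge16$. In particular $f^{\sigma^\star}=f^\star$.

The perturbation $f^\sigma-f^\star$ vanishes unless $R^2\lambda\le16$, so
\[
\sqrt{1+\lambda}\,\|f^\sigma_\lambda-f^\star_\lambda\|\le\sqrt{17d}.
\]
All atoms have mass at least $\nu/q\ge e^{-3d}$. By Claim~\ref{claim:exact},
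every $f^\sigma$ satisfies \eqref{eq:envelope} with $b=10\sqrt d$, and we have
defined an instance.

Say that block $j$ is \emph{hit} if some noisy example, after the change of
variables, lies in $\cD_j$. Given $R$ and its level $\lambda$, an example lies
in $\cD_j$ with probability $\chi_j(R^2\lambda)$. The levels are independent of
$R$. Averaging over $R$ and taking a union bound, we obtain from
\eqref{eq:blocks}
\[
\P(\text{block }j\text{ is hit})\le N\cdot\frac2L\cdot\frac{2^{15}\nu}{Kd}\le\frac12 .
\]
The predictions seen by the selection rule depend on $\sigma^\star$ only
through the coordinates of the blocks that are hit. Condition on $R$, the
training set, these coordinates, and the internal randomness of the rule. Its
output $\widehat\sigma$ is then fixed, while the other coordinates of
$\sigma^\star$ are still uniform. Hence $\P(j\in J(\widehat\sigma))\ge1/4$ for
every $j$. The numbers $w_j$ do not depend on $R$ or $\sigma^\star$, so
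\eqref{eq:blocks} gives $\E\,w(J(\widehat\sigma))\ge\nu/128$. By
Claim~\ref{claim:shift} and Jensen's inequality,
\[
\E\,\Hel^2(\rho,p_\fh)\ge\frac{\big(\E\,w(J(\widehat\sigma))\big)^2}{324\,\nu}
\gtrsim\nu\gtrsim\min\{1,KdL/N\}.
\]
Some value of $(R,\sigma^\star)$ attains at least this average. \qed

\section{Technical details in Section~\ref{sec:implications}}

\subsection{Proof of Theorem~\ref{thm:mle}}\label{app:mle}

Define a random vector $M$ and a bounded random matrix $G$ by
\[
M_j\coloneqq\int_0^\Lambda\langle\psi_j,\dd W_\lambda\rangle,\qquad
G_{jl}\coloneqq\int_0^\Lambda\langle\psi_j,\psi_l\rangle\,\dd\lambda .
\]
Then $M$ has all exponential moments, $\E M=0$, and $\E MM^\top=\E G$. Let
$g(U_\Lambda)\coloneqq\E[M\mymid U_\Lambda]$ and
$\overline G(U_\Lambda)\coloneqq\E[G\mymid U_\Lambda]$. By \eqref{eq:pf},
\[
l_\theta\coloneqq\log\frac{p_{f_\theta}}\rho(U_\Lambda)
=\log\E\big[e^{\theta^\top M-\theta^\top G\theta/2}\mymid U_\Lambda\big].
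\]
For $\|\theta\|\le1$, Jensen's inequality bounds the reciprocal of this
conditional expectation by a multiple of $\E[e^{\|M\|}\mymid U_\Lambda]$. Hence
the first three derivatives of $l_\theta$ in $\theta$ are dominated there by a
square-integrable function. At $\theta=0$,
\[
\nabla l_0=g,\qquad\nabla^2l_0=\mathsf{cov}(M\mymid U_\Lambda)-\overline G .
\]
Thus $V=\E gg^\top$ and $\E\nabla^2l_0=-V$, which gives
\begin{equation}\label{eq:kl-expansion}
\KL(\rho\,\|\,p_{f_\theta})=-\E l_\theta=\tfrac12\theta^\top V\theta+O(\|\theta\|^3).
\end{equation}
This expansion does not use the normalization of the $\psi_j$. With that
normalization, $V\preceq\E MM^\top=I_k$, which is the missing information
principle \cite{louis}.

By \eqref{eq:id-2},
$\log r_{f_\theta}=\log\rho+\theta^\top g-\theta^\top\overline G\theta/2$.
Therefore, with probability tending to one,
\[
\widehat\theta=\Big(\sum_i\overline G(Z_i)\Big)^{-1}\sum_ig(Z_i).
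\]
Since $\E\overline G=I_k$, we get
$\sqrt n\,\widehat\theta\overset{\mathrm d}\to\mathcal N(0,V)$. By
\eqref{eq:kl-expansion}, the limit of $2n\,\KL$ has the law of
$\zeta^\top V^2\zeta$.

A consistent root of the likelihood equations is asymptotically
$\mathcal N(0,V^{-1}/n)$ when $\nabla l_0$ has mean zero and nonsingular
covariance $V=-\E\nabla^2l_0$, and the third derivatives of $l_\theta$ are
locally dominated by an integrable function \cite[Theorem 5.41]{vdv}. We have
verified these conditions, so \eqref{eq:kl-expansion} gives the limit
$\|\zeta\|^2$. \qed

\subsection{Proof of Proposition~\ref{prop:weights}}\label{app:weights}

Let $X=(\omega_1/\sqrt{a_1},\omega_2/\sqrt{a_2})$, where $\omega_1,\omega_2$
are independent uniform signs. For $i=1,2$, put
\[
h_i(u)\coloneqq\tanh(u_i/\sqrt{a_i})=\E[\omega_i\mymid U_\lambda=u],\qquad
\psi_i\coloneqq\ind_{[a_i,2a_i]}(\lambda)\,\nabla h_i(u).
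\]
The fields $\psi_1$ and $\psi_2$ are pointwise orthogonal. By scaling,
$c_0\coloneqq\E\int\|\psi_i\|^2\dd\lambda$ is an absolute constant. It lies in
$(0,1]$, since $h_i(U_\lambda)$ is a martingale bounded by $1$. Let
$w_i\coloneqq\E\int w\|\psi_i\|^2\dd\lambda$ and
$\kappa'\coloneqq w_1/w_2\ge\kappa$.

By sign symmetry and the independence of the coordinates,
\[
\E\Big[\int w\|\psi_i\|^2\dd\lambda\mymid X\Big]=w_i,\qquad
\E\Big[\int w\langle\psi_i,\dd W_\lambda\rangle\mymid X\Big]=w_i\omega_i .
\]
In the second identity, symmetry shows that the left-hand side is a multiple of
$\omega_i$. The multiple equals
$\E[h_i(U_\Lambda)\int w\langle\psi_i,\dd W_\lambda\rangle]$, which is $w_i$ by
the It\^o isometry.

Take $f_\theta=f^\star+\theta(\psi_1/\sqrt{\kappa'}+\psi_2)$. The calculation
leading to \eqref{eq:id-1}, with the weight inserted, shows that the weighted
loss of $f_\theta$ exceeds that of $f^\star$ by
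\[
w_2\big[\theta^2-\theta(\sqrt{\kappa'}\,\omega_1+\omega_2)\big].
\]
The empirical minimizer is thus the sample mean of
$(\sqrt{\kappa'}\,\omega_1+\omega_2)/2$, a centered variable with variance
$(\kappa'+1)/4$. For the unweighted loss, the same calculation gives the sample
mean of a centered variable with variance $(1+1/\kappa')^{-1}$.

It remains to bound the Fisher information. With $M$ as in
Appendix~\ref{app:mle}, the Cauchy--Schwarz and Jensen inequalities give
\[
c_0^2=\big(\E[Mh_2(U_\Lambda)]\big)^2\le V\le\E M^2=c_0(1+1/\kappa').
\]
By \eqref{eq:kl-expansion} and the central limit theorem, the weighted loss has
$\sigma^2\ge c_0^2\kappa/4$, and the unweighted loss has $\sigma^2\le c_0\le1$.
\qed

\end{document}
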